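# Packing Element-Disjoint Steiner Networks and Partial Steiner Trees

Claude

*Autonomous unpublished manuscript*

We study the packing of subgraphs that may share terminal nodes but no edges or nonterminal nodes, in an undirected graph with $h$ terminals. For Steiner trees, a logarithmic approximation guarantee is known and is best possible unless P = NP. We give a deterministic $O(\log h)$-approximation algorithm for the general problem, in which every subgraph must meet an arbitrary element-connectivity requirement for each pair of terminals. The guarantee becomes $O(1)$ when every positive requirement is $\Omega(\log h)$. We also show that if the terminals are $k$-element connected and $0<\varepsilon\le 1/2$, then there are $\Omega(k/(\log(1/\varepsilon)+\log\log h))$ element-disjoint trees that each contain a $1-\varepsilon$ fraction of the terminals. Neither term of the denominator can be removed.

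Additional Key Words and Phrases: Packing, Steiner networks, Element connectivity, Hypergraphs, Approximation algorithms

## 1. INTRODUCTION

Let $G=(V,E)$ be an undirected graph, with parallel edges allowed, and let $T\subseteq V$ be a set of $h\ge2$ *terminals*. The other nodes are *Steiner* or *white* nodes. The *elements* of $G$ are its edges and white nodes. For terminals $u\ne v$, let $\kappa_G(u,v)$ be the largest number of $u,v$-paths no two of which share an element. We call $G$ *$k$-element connected* if all these numbers are at least $k$. Cheriyan and Salavatipour [2007] write **IUV** for the problem of finding as many element-disjoint trees containing $T$ as possible.

We consider two generalizations. In *network* **IUV**, each pair of terminals has an integer requirement $r(u,v)\ge0$, and at least one requirement is positive. A *Steiner network* is a subgraph $N$ that contains $T$ and has $\kappa_N(u,v)\ge r(u,v)$ for all pairs. We seek a largest family of element-disjoint Steiner networks. In *partial* **IUV** we pack trees, but each tree may omit an $\varepsilon$ fraction of the terminals.

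Cheriyan and Salavatipour [2007] gave a randomized $O(\log|V|)$-approximation algorithm for **IUV**, with or without node capacities. They reduce to a bipartite graph by a theorem of Hind and Oellermann [1996] and then color the white nodes at random, an idea from [Feige et al. 2002]. Călinescu, Chekuri and Vondrák [2009] extended the argument to polymatroids, and found $\Omega(k/\log h)$ trees deterministically in any $k$-element connected graph. A sublogarithmic guarantee would imply P = NP [Cheriyan and Salavatipour 2006].

The closest work on nonuniform requirements is by Chekuri and Korula [2014]. They treat Steiner forests, which correspond to requirements in $\{0,1\}$. Their guarantee is $O(\log h\log g)$ for $g$ terminal groups, and they conjecture that the second factor is unnecessary. They also show that random coloring of the bipartite graph fails for forests.

For edge-disjoint forests a constant guarantee is known; see [Lau 2005; 2006] and the correction in [Zeng 2026]. Lau conjectured that a constant factor also suffices for edge-disjoint Steiner networks. When all pairs of nodes have the same large requirement, edge-disjoint packings follow from random sampling [Karger 1999; Belgi and Nutov 2026]. We know of no earlier logarithmic guarantee for network **IUV** with arbitrary requirements.

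Our result allows an integer capacity $c_z\ge0$ on each element $z$. Let $\kappa_c(u,v)$ be the least capacity of a set of elements separating $u$ from $v$. In the *capacitated* problem, a network is an integer vector $0\le y\le c$ with $\kappa_y(u,v)\ge r(u,v)$ for all pairs. Thus one network may use several units of an element. Writing $\mathcal N$ for the set of networks, the problem is

$$
\begin{array}{ll}
\text{maximize} & \sum_{y\in\mathcal N}x_y\\
\text{subject to} & \sum_{y\in\mathcal N}y_z\,x_y\le c_z\quad\text{for every element } z,\\
& x_y\ge0,\ x_y\in\mathbb Z\quad\text{for every } y\in\mathcal N.
\end{array}\tag{1}
$$

Unit capacities give network **IUV**, and unit requirements give capacitated **IUV**. The *fractional* problem drops the condition $x_y\in\mathbb Z$. Let $r_{\min}$ and $r_{\max}$ be the smallest and largest positive requirements, and put $C=16800$. We have not optimized constants.

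**THEOREM 1.1.** *(a) Let $t$ be a positive integer such that*
$$\kappa_G(u,v)\ \ge\ C\,t\,\max\{r(u,v),\ \ln 2h\}\qquad\text{whenever } r(u,v)>0 .$$
*Then $t$ element-disjoint Steiner networks can be found in deterministic polynomial time. Consequently, network* **IUV** *has a deterministic approximation algorithm with guarantee $O(1+(\log h)/r_{\min})$, measured against the fractional optimum.*

*(b) The capacitated problem (1) has the same approximation guarantee, in time polynomial in the input size and $r_{\max}$.*

The case $r\equiv1$ contains both parts of the main theorem of [Cheriyan and Salavatipour 2007], and requirements in $\{0,1\}$ give the bound expected by Chekuri and Korula. The theorem also gives a constant factor in Lau's problem when $r_{\min}\ge\ln2h$ (Section 4).

Our second theorem shows how the loss for trees depends on the fraction of terminals that must be reached.

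**THEOREM 1.2.** *(a) Let $G$ be $k$-element connected, $k\ge1$, and let $0<\varepsilon\le1/2$. In expected polynomial time one can find*
$$\max\left\{1,\ \left\lfloor\frac{k}{512\,\ln(40\,\varepsilon^{-1}\ln h)}\right\rfloor\right\}$$
*element-disjoint trees, each containing at least $(1-\varepsilon)h$ terminals.*

*(b) Each of the following holds for infinitely many $h$ and, for each such $h$, arbitrarily large $k$.*

*(i) Some $k$-element connected graph has at most $2k/\log_2\frac1{\varepsilon+1/h}$ such trees, for every $0\le\varepsilon\le1/4$.*

*(ii) Some $k$-element connected graph has only $O(k/\log\log h)$ such trees, even for $\varepsilon=1/2$.*

Taking $\varepsilon=1/(2h)$ recovers $\Omega(k/\log h)$ Steiner trees. For any fixed $\varepsilon$, the worst-case loss is $\Theta(\log\log h)$. Part (b)(i) with $\varepsilon=0$ shows that the logarithmic term in Theorem 1.1(a) is necessary.

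The two proofs follow one plan. We first pass to a bipartite graph (Section 2). There we gather the white nodes into disjoint connected groups, and we color whole groups. To form the groups, we order the terminals and give each one disjoint paths to earlier terminals. These are chosen so that a path of one terminal meets only a bounded number of the paths of any later terminal. Each path is cut where it first runs into what remains of an earlier path, and a coin decides whether the two are joined. Each terminal then lies in many different groups that lead to earlier terminals. For networks (Sections 3 and 4), the difficulty is to reach an earlier terminal that is well connected to the starting one. For partial trees (Section 5), it is to reach a common root in $O(\log h)$ steps.

## 2. REDUCING TO BIPARTITE GRAPHS

We use the following strengthening of the theorem of Hind and Oellermann.

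**THEOREM 2.1** [Chekuri and Korula 2014]. *If both ends of an edge $e$ are white, then at least one of $G-e$ and $G/e$ has the same element connectivity as $G$ for every pair of terminals.*

Subdivide each edge between two terminals by a white node. Then apply Theorem 2.1, testing its alternatives by maximum flows, until no two white nodes are adjacent. We view the result as a hypergraph $H=(T,\mathcal E)$, with one hyperedge for the neighborhood of each white node. Repeated hyperedges are kept, and those with fewer than two terminals are discarded.

A hyperedge *crosses* $S\subseteq T$ if it meets both $S$ and $T-S$. For $F\subseteq\mathcal E$, let $\lambda_F(u,v)$ be the least number of members of $F$ crossing a set that separates $u$ from $v$. By Menger's theorem, $\lambda:=\lambda_{\mathcal E}$ equals $\kappa_G$. The hyperedges stand for disjoint connected sets of white nodes. Hence disjoint sets $F_1,\dots,F_t\subseteq\mathcal E$ give element-disjoint subgraphs $G_1,\dots,G_t$ of $G$ with $\kappa_{G_i}\ge\lambda_{F_i}$, and it suffices to work in $H$.

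A *block* is a nonempty set $B$ of hyperedges that forms a connected hypergraph on its union $V(B)$. It *covers* the terminals of $V(B)$. A partition $\Pi$ of $\mathcal E$ into blocks is *faithful to* $U\subseteq T$ if the hypergraph on $U$ with hyperedges $V(B)\cap U$, $B\in\Pi$, has connectivity at least $\lambda(u,v)$ between all distinct $u,v\in U$. In that case, at least $\lambda(u,v)$ blocks cover both $u$ and another terminal of $U$. The partition into singletons is faithful to $T$.

The next lemma is a weak form of the splitting-off theorem of Bérczi et al. [2024]. The clique construction in its proof also appears in [Chekuri and Korula 2014].

**LEMMA 2.2.** *If $\Pi$ is faithful to $U$ and $\emptyset\neq U'\subseteq U$, then a coarsening of $\Pi$ into blocks that is faithful to $U'$ can be found in polynomial time.*

PROOF. It suffices to treat $U'=U-x$. Take the incidence graph between $U$ and $\Pi$, with the blocks as white nodes. Delete $x$ and make its neighbors a clique. No element connectivity within $U'$ decreases. Remove all edges between white nodes by Theorem 2.1, and merge the blocks whose nodes are identified. Only blocks covering $x$ are merged, so each union is again a block. $\square$

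A *chain* from $x$ to $y$ is a sequence of blocks in which the first covers $x$, the last covers $y$, and consecutive terms cover a common terminal. A *route* is a chain of distinct single hyperedges. We call $x$ its *origin* and $y$ its *target*. A route *meets* a block if they share a hyperedge.

**LEMMA 2.3.** *Let $\Pi_0,\dots,\Pi_\ell$ be successively coarser partitions into blocks, where $\Pi_0$ consists of singletons. Let $B\in\Pi_\ell$ cover distinct terminals $x,y$. In polynomial time one can find a route $P$ from $x$ to $y$ inside $B$ such that, for every $m\le\ell$:*

*(i) the hyperedges of $P$ in any one block of $\Pi_m$ are consecutive on $P$;*

*(ii) for every terminal $v$, the route $P$ meets at most two blocks of $\Pi_m$ that cover $v$.*

PROOF. We construct a chain $P_m$ of blocks of $\Pi_m$ for each $m$, starting from $P_\ell=(B)$. Given $P_{m+1}=(B_1,\dots,B_s)$, choose terminals $x=x_0,x_1,\dots,x_s=y$ such that $B_i$ covers $x_{i-1}$ and $x_i$. Replace each $B_i$ by a chain from $x_{i-1}$ to $x_i$ of blocks of $\Pi_m$ inside $B_i$. Let $P_m$ be a shortest subsequence of the result that is still a chain from $x$ to $y$. This is a shortest path computation.

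The terms of $P_m$ are distinct, and nonconsecutive terms cover no common terminal, since otherwise $P_m$ could be shortened. Hence each terminal is covered by at most two terms. Put $P=P_0$. Every step preserves order, so $P$ is a concatenation of stretches, possibly empty, one inside each term of $P_m$. This gives (i) and (ii). $\square$

## 3. BIPARTITE NETWORK IUV

Theorem 1.1 rests on the following statement, which does not mention requirements.

**THEOREM 3.1.** *Given $H$ and an integer $t\ge1$, one can find, deterministically and in time polynomial in $t$ and the size of $H$, disjoint sets $F_1,\dots,F_t\subseteq\mathcal E$ such that*
$$\lambda_{F_i}(u,v)\ \ge\ \frac{\lambda(u,v)}{4800\,t}$$
*for every $i$ and every pair with $\lambda(u,v)\ge Ct\ln2h$.*

**Groups.** We begin with a construction that applies to any ordered list of routes. Its use of prefixes is in the spirit of the path decompositions of Chuzhoy and Khanna [2008].

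The *stem* of a route is its longest prefix, possibly empty, that has no hyperedge in the stem of an earlier route. Thus stems are pairwise disjoint. A route that equals its stem is *complete*. For any other route, the first hyperedge after the stem lies in the stem of a unique earlier route, called its *parent*.

Mark every route either *joined* or *free*, and draw an arc from each joined route to its parent, if it has one. The arcs form a forest. The union of the stems in a component, if nonempty, is a *group*, and the earliest route of the component is its *leader*. The groups are disjoint blocks. A group covers the origins of all routes in its component, and the targets of the complete ones. This holds also for a route with an empty stem, because its origin lies in a hyperedge of its parent's stem.

A *witness* is a set $W$ of routes with a distinguished member, its *top*, such that the top has a nonempty stem and every other member has its parent in $W$. The *ends* of $W$ are the origins of its members and the targets of its complete members. The witness *fires* if its top is free and its other members are joined. The top then leads a group that covers all ends of $W$.

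Under independent uniform marks, $W$ fires with probability $2^{-|W|}$. Pairwise disjoint witnesses fire independently and yield different groups.

**Ordering the terminals.** The cut function of $H$ is symmetric and submodular. It therefore has a Gomory–Hu tree, computable in polynomial time [Goemans and Ramakrishnan 1995; Chekuri et al. 2015]. This is a tree on $T$ in which each edge $uv$ has weight $\lambda(u,v)$, and deleting $uv$ splits $T$ into the two sides of a minimum $u,v$-cut of $H$.

Root this tree at any terminal $v_1$, and set $k_1=0$. For $j=2,\dots,h$, take a heaviest tree edge leaving $\{v_1,\dots,v_{j-1}\}$. Let $v_j$ be its new end and $k_j$ its weight. Let $Y_j$ be the node set of the subtree rooted at $v_j$. Then $Y_j\subseteq\{v_j,\dots,v_h\}$, and exactly $k_j$ hyperedges cross $Y_j$.

If $k_j>0$, let $a(j)$ be the largest index $a<j$ with $k_a<k_j$, and put
$$I_j=\{v_{a(j)},\dots,v_{j-1}\}.$$

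**LEMMA 3.2.** *(i) If $k_j>0$, then $v_j\in Y_{a(j)}$. (ii) If $p<m\le q$, then $\lambda(v_p,v_q)\le k_m$.*

PROOF. (i) Write $a=a(j)$. Every tree edge leaving $\{v_1,\dots,v_{a-1}\}$ has weight at most $k_a$, whereas $k_{a+1},\dots,k_j$ all exceed $k_a$. So each $v_m$ with $a<m\le j$ is attached to one of $v_a,\dots,v_{m-1}$, and by induction lies in $Y_a$.

(ii) The tree path from $v_p$ to $v_q$ has an edge leaving $\{v_1,\dots,v_{m-1}\}$. That edge has weight at most $k_m$, and its cut separates $v_p$ from $v_q$. $\square$

**The routes.** Let $\Pi^h$ be the partition into singletons. By Lemma 2.2, choose successively coarser partitions $\Pi^{h-1},\dots,\Pi^1$, with $\Pi^j$ faithful to $\{v_1,\dots,v_j\}$. Let $\mathcal B_j$ consist of the blocks of $\Pi^j$ that cover $v_j$ and an earlier terminal.

Faithfulness gives $|\mathcal B_j|\ge k_j$. Each block of $\mathcal B_j$ is connected, so it contains one of the $k_j$ hyperedges crossing $Y_j$. Therefore:

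(A) *$|\mathcal B_j|=k_j$, and the hyperedges crossing $Y_j$ lie one in each block of $\mathcal B_j$.*

In each $B\in\mathcal B_j$, choose a route from $v_j$ to an earlier terminal by applying Lemma 2.3 to $\Pi^h,\dots,\Pi^j$. Call these the routes *of* $v_j$. That lemma gives:

(B) *If $i<j$, a route of $v_i$ meets at most two blocks of $\mathcal B_j$, and meets each in consecutive hyperedges.*

List the routes of $v_2$ first, then those of $v_3$, and so on. Stems, parents and witnesses now refer to this list.

For the next two lemmas, fix $j$ with $k_j>0$, and write $a=a(j)$ and $Y=Y_a$. Call the hyperedges crossing $Y$ *gates*. A route is *foreign* if its origin precedes $v_a$ and some hyperedge of its stem meets $Y$.

A foreign route $\alpha$ has its origin and its target outside $Y$. Its first hyperedge meeting $Y$ is therefore a gate, and this gate lies in its stem. Call it the *entry* of $\alpha$, and let $B(\alpha)\in\mathcal B_a$ be the block containing it. Since stems are disjoint, (A) shows that different foreign routes have different blocks $B(\alpha)$. In particular, there are at most $k_a$ foreign routes.

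Foreign routes can stop the routes of $v_j$ before these reach $I_j$. We show that most of them are close to a route of $v_a$.

**LEMMA 3.3.** *Let $B\in\mathcal B_a$ contain the gate $g$, and let $\alpha_0$ be the route of $v_a$ in $B$. There is a sequence $\alpha_0,\alpha_1,\dots,\alpha_q$, with $q\ge0$, in which each route after the first is the parent of the preceding one, is foreign, and meets $B$, and in which the stem of $\alpha_q$ contains $g$.*

PROOF. Say that a route is *bound for $g$* if it contains $g$ and one of the following holds:

- $g$ is in its stem;
- all its hyperedges from the first one after the stem up to $g$ belong to $B$ and meet $Y$.

The route $\alpha_0$ lies in $B$, starts in $Y$ and ends outside $Y$. Its first hyperedge not contained in $Y$ is a gate, so it is $g$. Thus $\alpha_0$ is bound for $g$.

Suppose that $\alpha_i$ is bound for $g$ and that $g$ is not in its stem. Let $e$ be its first hyperedge after the stem, and let $\alpha_{i+1}$ be its parent. Then $e$ belongs to $B$, meets $Y$, and lies in the stem of $\alpha_{i+1}$. The route $\alpha_{i+1}$ is listed before $\alpha_0$, and the other routes of $v_a$ avoid $B$. So its origin precedes $v_a$, and it is foreign.

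We claim that $\alpha_{i+1}$ is bound for $g$. Assume that $g$ is not in its stem. Then $e\ne g$, so $e\subseteq Y$. Its entry is not $g$ either, so $B(\alpha_{i+1})\ne B$. By (A) and (B), the only gates that $\alpha_{i+1}$ can contain are its entry and $g$, and the entry precedes $e$. The target lies outside $Y$, so there is a first hyperedge after $e$ that is not contained in $Y$. It is a gate, and hence it is $g$. The hyperedges from $e$ to $g$ all meet $Y$, and they belong to $B$ by (B). This proves the claim.

Each step moves to an earlier route, so the process ends, with $g$ in a stem. $\square$

**LEMMA 3.4.** *There are at least $k_j/12$ pairwise disjoint witnesses, each of size at most five, and each having $v_j$ and a terminal of $I_j$ among its ends. They can be found in polynomial time.*

PROOF. Call a foreign route $\alpha$ *crowded* if at least three other foreign routes meet $B(\alpha)$. By (B), a foreign route $\beta$ meets at most one block of $\mathcal B_a$ besides $B(\beta)$. Hence at most $k_a/3$ foreign routes are crowded.

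Also by (B), any route is the parent of at most two routes of $v_j$. Discard the routes of $v_j$ whose parents are crowded. Since $k_a<k_j$, at least $k_j/3$ routes of $v_j$ remain.

Let $\gamma$ be one of them. By Lemma 3.3, every gate lies in the stem of a route of one of $v_1,\dots,v_a$, so the stem of $\gamma$ contains no gate. As $v_j\in Y$, all hyperedges of this stem are contained in $Y$, and the next hyperedge, if there is one, meets $Y$. The routes of $v_j$ are disjoint from one another, so there are three cases.

1. *$\gamma$ is complete.* Its target lies in $Y$ and precedes $v_j$, so it lies in $I_j$. Take the witness $\{\gamma\}$.
2. *The parent $\alpha$ of $\gamma$ has its origin in $I_j$.* Take $\{\gamma,\alpha\}$, with top $\alpha$.
3. *The parent $\alpha$ of $\gamma$ is foreign and not crowded.* Apply Lemma 3.3 to $B(\alpha)$. The gate of this block is in the stem of $\alpha$, so $\alpha_q=\alpha$. Since $\alpha$ is not crowded, $q\le3$. Take $\{\gamma,\alpha_0,\dots,\alpha_q\}$, with top $\alpha$. One of its ends is $v_a\in I_j$.

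Each top occurs at most twice. Keep one witness for each top, which leaves at least $k_j/6$ witnesses.

We check that a route is a non-top member of at most one of these witnesses. A route $\gamma$ of $v_j$ occurs only in its own witness. In case 3, the route $\alpha_0$ determines the block $B(\alpha)$, and thus $\alpha$. So does each $\alpha_i$ with $0<i<q$, because $B(\alpha)$ is the only block of $\mathcal B_a$ other than $B(\alpha_i)$ that it meets.

Consequently, two witnesses intersect only if the top of one is a non-top member of the other, and then the latter has the earlier top. Each witness therefore intersects at most one witness with an earlier top. The intersection graph is a forest, and the larger side of a bipartition gives the required family. $\square$

PROOF OF THEOREM 3.1. Let $J=\{j:k_j\ge Ct\ln2h\}$. We choose the marks and then the colors by conditional expectations, as in [Raghavan 1988].

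Under independent uniform marks, let $X_j$ count the firing witnesses in the family of Lemma 3.4. Each fires with probability at least $1/32$, so
$$\mathrm E\,[2^{-X_j}]\le(1-1/64)^{k_j/12}\le e^{-k_j/768}.$$
It follows that
$$\mathrm E\Big[\sum_{j\in J}2^{\lceil k_j/1200\rceil-1-X_j}\Big]\le\sum_{j\in J}e^{-k_j/1400}<1.\tag{2}$$
After some marks are fixed, the conditional expectation of each summand is an explicit product over disjoint witnesses. We can therefore fix the marks one at a time without increasing the expectation. At the end every summand is less than one. So for each $j\in J$, at least $k_j/1200$ groups cover $v_j$ and a terminal of $I_j$.

Next color the groups independently and uniformly with $2t$ colors. Let $Z_{ij}$ count the groups of color $i$ that cover $v_j$ and a terminal of $I_j$. Put $\mu_j=k_j/(4800t)$, which is at least $3.5\ln2h$ for $j\in J$. Then
$$\mathrm E[2^{-Z_{ij}}]\le\big(1-\tfrac1{4t}\big)^{k_j/1200}\le e^{-\mu_j},$$
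and hence
$$\mathrm E\Big[\sum_{i=1}^{2t}\sum_{j\in J}2^{\lceil\mu_j\rceil-1-Z_{ij}}\Big]\le2t\sum_{j\in J}e^{-(1-\ln2)\mu_j}\le t.\tag{3}$$
Fix the colors in the same way, so that this sum is at most $t$. A color $i$ with $Z_{ij}<\mu_j$ for some $j\in J$ contributes at least one to it. So at least $t$ colors have $Z_{ij}\ge\mu_j$ for all $j\in J$. Number $t$ of them $1,\dots,t$, and let $F_i$ be the union of the groups of color $i$.

Finally, let $p<q$ and $k=\lambda(v_p,v_q)\ge Ct\ln2h$, and let $S$ separate $v_p$ from $v_q$. Let $b\le p$ be the largest index with $k_b<k$. By this choice and Lemma 3.2(ii), $k_m\ge k$ for all $b<m\le q$.

Take the least $m>b$ such that $S$ separates $v_m$ from $v_b$. Then $m\le q$, so $m\in J$ and $a(m)\ge b$. Thus $S$ separates $v_m$ from all of $I_m$. Every group counted by $Z_{im}$ is connected, so it contains a hyperedge crossing $S$. The groups are disjoint, and therefore at least $\mu_m\ge k/(4800t)$ members of $F_i$ cross $S$. $\square$

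## 4. NETWORK IUV AND CAPACITATED NETWORK IUV

We now deduce Theorem 1.1. The first assertion of part (a) follows by applying Theorem 3.1 to $H$ and lifting the sets $F_i$ to $G$.

For the approximation guarantees, put
$$K=\min_{r(u,v)>0}\frac{\kappa_c(u,v)}{r(u,v)},\qquad\rho=\max\Big\{1,\frac{\ln2h}{r_{\min}}\Big\},$$
with $c\equiv1$ in part (a). Every network uses at least $r(u,v)$ units of any set of elements separating $u$ from $v$. Hence the fractional optimum is at most $K$. If $K<1$ there is no network, so assume $K\ge1$.

In part (a), let $t=\lfloor K/(C\rho)\rfloor$. If $t\ge1$, the hypothesis of the first assertion holds and we obtain $t$ networks. If $t=0$, we output $G$ itself. Either way we obtain at least $K/(2C\rho)$ networks.

For part (b) we scale and copy, as is done for trees in [Cheriyan and Salavatipour 2007]. First truncate every capacity at $\lceil Kr_{\max}\rceil$. This leaves $K$ unchanged. It also disposes of infinite edge capacities, which that paper allows, provided $K$ is finite.

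Let $m$ be the number of elements, and put
$$M=\max\{1,\lfloor K/(2m)\rfloor\},\qquad c'_z=\lfloor c_z/M\rfloor .$$
Since $M\ge K/(4m)$, we have $c'_z\le8m\,r_{\max}$. If $M=1$, then $c'=c$. Otherwise $m\le K/(2M)$, and for each positive requirement
$$\kappa_{c'}(u,v)\ge\frac{K\,r(u,v)}M-m\ge\frac{K\,r(u,v)}{2M}.$$
In both cases, the value $K'$ of the scaled instance is at least $\max\{1,K/(2M)\}$.

Subdivide every edge by a white node that carries its capacity. Replace each white node $z$ by $c'_z$ copies, which inherit its adjacencies. The new graph has size polynomial in $m$, $h$ and $r_{\max}$. It has the same terminals, and its element connectivities are $\kappa_{c'}$.

Part (a) finds at least $K'/(2C\rho)$ element-disjoint Steiner networks in this graph. Counting the copies of each element that they use turns them into members of $\mathcal N$ whose sum is at most $c'$. Giving each of them multiplicity $M$ yields a solution of (1) of value at least $K/(4C\rho)$. This completes the proof of Theorem 1.1. $\square$

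*Remark.* Theorem 1.1(a) also holds with edge connectivity and edge-disjointness throughout. Subdivide every edge of $G$ by a white node, and replace each original Steiner node by a clique on its neighbors. Element connectivity in the new graph equals edge connectivity in $G$, and element-disjoint networks give edge-disjoint ones. In particular, if $r_{\min}\ge\ln2h$, then edge connectivity $Ct\,r(u,v)$ for all pairs suffices for $t$ edge-disjoint Steiner networks.

## 5. PARTIAL IUV

Theorem 1.2(a) comes from a bound for each individual terminal.

**THEOREM 5.1.** *Suppose that $\lambda(u,v)\ge k\ge1$ for all pairs, and let $t$ be an integer with $1\le t\le k$. In expected polynomial time one can sample a terminal $v^*$ and disjoint sets $F_1,\dots,F_t\subseteq\mathcal E$ such that, for every terminal $v$ and every $i$,*
$$\Pr[F_i\text{ does not connect }v\text{ to }v^*]\ \le\ 10\,(\ln h)\,e^{-k/(256t)}.$$

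We use the groups of Section 3 with a different list of routes, built in layers. Start with $U_0=T$ and the partition $\Pi_0$ into singletons. Suppose that $\Pi_\ell$ is faithful to $U_\ell$ and that $|U_\ell|\ge2$.

Consider a block $B\in\Pi_\ell$ with $V(B)\cap U_\ell=\{w_1,\dots,w_m\}$, where $m\ge2$. For $i\ge2$, apply Lemma 2.3 to $\Pi_0,\dots,\Pi_\ell$ to get a route $P_i$ from $w_i$ to $w_1$ in $B$. Let $S_i$ be the stem of $P_i$ in the auxiliary list $P_2,\dots,P_m$, and let $S_1$ be empty. We give each $w_i$ a *partner* in $B$ and a route $Q(w_i,B)$ to that partner.

- If $i\ge2$ and $P_i$ is complete, the partner is $w_1$ and the route is $S_i$.
- If $P_i$ is stopped by a hyperedge $e\in S_{i'}$, the partner is $w_{i'}$. The route follows $S_i$ and then runs backwards along $S_{i'}$, starting at $e$.
- The partner of $w_1$ is $w_2$, and its route is $S_2=P_2$ reversed.

In each case $Q(w_i,B)$ consists of $S_i$ followed by a *tail*, which is a reversed prefix, possibly empty, of the partner's auxiliary stem.

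By faithfulness, each $v\in U_\ell$ has a partner in at least $k$ blocks. Choose a uniformly random subset $R\subseteq U_\ell$. Form $U_{\ell+1}$ by adding to $R$ every $v$ for which fewer than a quarter of these blocks give a partner in $R$. This set is nonempty.

Given $v\notin R$, Markov's inequality shows that $v$ is added with probability at most $2/3$. So $\mathrm E|U_{\ell+1}|\le\frac56|U_\ell|$, and $|U_{\ell+1}|\le\frac78|U_\ell|$ holds with probability at least $1/21$. Repeat the choice until it holds. Then use Lemma 2.2 to coarsen $\Pi_\ell$ to a partition $\Pi_{\ell+1}$ faithful to $U_{\ell+1}$.

The process ends with $U_L=\{v^*\}$ for some $L\le8\ln h$. The *level* of a terminal is the largest $\ell$ such that it lies in $U_\ell$. *Layer* $\ell$ consists of the routes $Q(v,B)$, $B\in\Pi_\ell$, constructed at stage $\ell$ for which $v$ has level $\ell$ and its partner lies in $U_{\ell+1}$. Every terminal of level $\ell<L$ is the origin of at least $k/4$ of them.

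List the layers from highest to lowest, and list each layer by nonincreasing length of tail. From now on, stems, parents and witnesses refer to this list.

**LEMMA 5.2.** *A terminal $v$ of level $\ell<L$ has at least $k/16$ pairwise disjoint witnesses of size at most three with the following properties. The top lies in a layer $\ell'\ge\ell$, and the other members lie in layer $\ell$. The ends include $v$ and a terminal, called the* exit, *of level at least $\max\{\ell+1,\ell'\}$.*

PROOF. Suppose that two routes of layer $\ell$ share a hyperedge. They lie in the same block of $\Pi_\ell$. The auxiliary stems in that block are disjoint, origins lie outside $U_{\ell+1}$, and partners lie inside it. So the two routes have the same partner and overlap only in their tails. By the order of the list, the tail of the later route is a final segment of the earlier route.

It follows that layer $\ell$ cannot contain a route $\gamma$, its parent $\beta$, and the parent $\beta'$ of $\beta$. If it did, the stem of $\beta$ would reach the tail of $\beta$, and so contain the first hyperedge $f$ of that tail. The stem of $\beta'$ would contain some hyperedge of the same tail, and hence also $f$. This contradicts the disjointness of stems.

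Start from a route $Q(v,B)$ of layer $\ell$, and follow parents until reaching a complete route of layer $\ell$ or a route of a higher layer. At most three routes are visited, and they form a witness with the last one as its top. Its exit is the target of the top in the first case, and the origin of the top in the second.

All members of this witness in layer $\ell$ lie inside $B$, and its top meets $B$. A route of a higher layer is contained in the union of two routes supplied by Lemma 2.3. It therefore meets at most four blocks of $\Pi_\ell$ that cover $v$. Keeping one witness for each top leaves at least $k/16$ witnesses, and these are pairwise disjoint. $\square$

PROOF OF THEOREM 5.1. Fix the layers. Give every route a uniform mark and a uniform color from $\{1,\dots,t\}$, all independently. Each group takes the color of its leader, and $F_i$ is the union of the groups of color $i$.

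Fix $i$. A witness *succeeds* if it fires and its top has color $i$. For a witness of Lemma 5.2 this has probability at least $1/(8t)$, and then $F_i$ connects its ends.

Put $s=\lfloor k/32\rfloor$. We move from $v$ toward $v^*$, exposing the marks and colors of routes as we need them. At a terminal of level $\ell$ we maintain the following invariant: no route of a layer above $\ell$ has been exposed, and at most $s$ routes of layer $\ell$ have been.

If $\ell<L$, the current terminal has at least $2s$ disjoint witnesses, made of routes of layers $\ell$ and above. So $s$ of them contain no exposed route. Expose these in nondecreasing order of the layers of their tops, stop at the first success, and move to its exit.

The exit has a level greater than $\ell$ and no smaller than the layer of any exposed route. At most $s$ exposed routes lie above layer $\ell$. Thus the invariant is preserved.

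Conditional on the past, a step fails with probability at most $(1-\frac1{8t})^s$. There are at most $L$ steps, so the total failure probability is at most
$$8(\ln h)\,e^{-(k/32-1)/(8t)}\le10(\ln h)\,e^{-k/(256t)}.\qquad\square$$

PROOF OF THEOREM 1.2(a). Let $t$ be the value of the floor in the statement. If $t=0$, output any Steiner tree. Otherwise apply Theorem 5.1 with $2t$ colors. Each terminal is missed by each color with probability at most $\varepsilon/4$.

By Markov's inequality, a given color misses more than $\varepsilon h$ terminals with probability at most $1/4$. By a second application, with probability at least $1/2$ no more than $t$ colors do so. This event can be checked, and we repeat until it occurs. Lift $t$ of the other colors to $G$, and in each take a spanning tree of the component of $v^*$. $\square$

PROOF OF THEOREM 1.2(b). We iterate a standard integrality gap example for set cover [Vazirani 2001]. Let $d\ge4$, let $N=2^d-1$, and let $k$ be a multiple of $2^{d-1}$. The terminals are the nodes of a complete $N$-ary tree of depth $D$. Label the children of each internal node $p$ by the nonzero vectors $f\in\mathbb F_2^d$.

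For each $x\in\mathbb F_2^d$, create $k/2^{d-1}$ white nodes *at* $p$. Make each adjacent to $p$ and to the children $f$ with $f\cdot x=1$. There are no other edges. There are $2k$ white nodes at $p$, and each child is adjacent to $k$ of them. So deleting fewer than $k$ elements separates no child from its parent, and the graph is $k$-element connected.

Let $F$ be a tree containing at least $h/2$ terminals, and let $w_F(p)$ be the number of its white nodes at $p$. Call a child of $p$ *lost* if it is adjacent to none of these nodes. By linear algebra, at least $2^{d-w_F(p)}-1$ children are lost. The subtree rooted at a lost child has fewer than $h/2$ terminals, and $F$ cannot connect it to the rest. Hence $F$ contains none of its terminals.

For (i), take $D=1$, so that $h=2^d$. If $F$ has $w$ white nodes and omits at most $\varepsilon h$ terminals, then $2^{-w}\le\varepsilon+1/h$. The graph has only $2k$ white nodes, and the bound follows.

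For (ii), take $D=2^d$, so that $\log_2\log_2h\le2d$. Suppose that there are at least $24k/(d-3)$ element-disjoint trees, each containing at least $h/2$ terminals. Let $p_0,\dots,p_D$ be a uniformly random path from the root to a leaf of the $N$-ary tree. By averaging, one of the trees $F$ satisfies
$$\mathrm E\sum_{i<D}w_F(p_i)\le\frac{(d-3)D}{12}.$$

Call $p$ *light* if $w_F(p)\le d-3$. By Markov's inequality, fewer than $D/2$ of $p_0,\dots,p_{D-1}$ are light with probability at most $1/6$. A light node has at least seven lost children. So the path takes $D/2$ steps from light nodes without entering a lost child with probability at most $(1-7/D)^{D/2}<1/6$.

Thus $F$ contains less than a third of the leaves. Fewer than $h/15$ terminals are internal, so $F$ has fewer than $h/2$ terminals, a contradiction. $\square$

## 6. CONCLUDING REMARKS

The logarithmic guarantee for **IUV** extends to arbitrary pairwise requirements. The loss relative to connectivity falls to a constant when the positive requirements are at least logarithmic. For trees it falls to $\Theta(\log\log h)$ when a fixed fraction of the terminals may be omitted.

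Our constants are large, and for ordinary Steiner trees they are worse than the known ones. We do not know whether the factor for network **IUV** tends to one as $r_{\min}/\log h$ grows. Our method also does not settle Lau's conjecture for requirements below $\log h$. A proof would have to use some property special to edges, since Theorem 1.2(b)(i) rules out the corresponding statement for elements.
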